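# ASYMPTOTIC MINIMAX CHARACTER OF THE SAMPLE DISTRIBUTION WHEN THE DIMENSION IS o(n)

Claude

*Autonomous unpublished manuscript*

**Summary.** An unknown distribution is to be estimated from $n$ independent observations. The loss is the largest error in the probabilities of the sets of a countable class of Vapnik–Chervonenkis (VC) dimension $d\le n$. Theorem 1, stated in Section 1 and proved in Sections 2 to 5, shows that the maximum risk of the sample distribution is at most
$$1+C(d/n)^{1/3}\log^{2/3}(en/d)$$
times the minimax risk, where $C$ is an absolute constant. The sample distribution is therefore asymptotically minimax along every sequence of classes with $d=o(n)$. In particular, this is true of the sample distribution function (d.f.) of vectors with $m=o(n)$ components. Theorem 2 (Section 6) constructs classes for which the exponent $1/3$ is attained. Section 7 treats other weight functions. It also shows that the minimax risk for an $m$-variate d.f. is asymptotic to $\kappa(m/n)^{1/2}$ when $m\to\infty$ and $m/n\to0$, for a constant $\kappa$ between $0.886$ and $1.178$.

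## 1. Introduction and preliminaries

Dvoretzky, Kiefer and Wolfowitz [1] proved that the sample d.f. is asymptotically minimax on the line, and bounded its departure from minimax character at a given sample size. Kiefer and Wolfowitz [2] proved the limit theorem in each fixed dimension $m$. They remarked in their Section 3 that a useful finite-sample bound seemed harder to obtain for $m>1$, because so little is known about the law of the maximum deviation. Their theorem thus leaves open how large the sample must be, compared with the dimension, before the sample d.f. is nearly optimal.

Later work has gone in two directions. The local asymptotic minimax theory ([3], [4]) gives exact constants in great generality, but for a problem which stays fixed as $n\to\infty$. The VC theory (see [4], [5]) holds for all $n\ge d$, but identifies both risks with $(d/n)^{1/2}$ only up to constant factors. For the class of all subsets of a finite set the loss is a sum over cells, and explicit finite-sample bounds are given in [6] and [7]. Here we obtain the constant $1$ and uniformity in the dimension together, for every class of sets, and we find the exponent of the worst possible error term.

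There are two difficulties. First, the reduction of [2] to a multinomial problem uses a number of cells exponential in the dimension. Almost all of these cells are now empty, and a smooth a priori density on the cell probabilities would overwhelm the data. We use instead a Dirichlet distribution [11] of total mass $k$, with $d\ll k\ll n$, which in effect concentrates on about $k$ random cells. (Phadia [12] used Dirichlet distributions for minimax problems with quadratic loss.) The information in this a priori distribution lowers the risk by a fraction of order $k/n$. The discreteness of the distributions it selects changes the risk by a fraction of order at most $(d/k)^{1/2}$, apart from a logarithm. The cube root comes from balancing these effects, and Section 6 shows that both really occur.

Second, the law of the maximum deviation need not be close to its Gaussian counterpart. The sharp normal approximations over rectangles in [8] and [10] (see also [9]) require in general that $\log^3N=o(n)$ for $N$ sets, whereas we must reach $\log N=o(n)$. We therefore compare expectations of shifted maxima. The use of log-concavity to bound third derivatives by a Fisher information appears in [9] and [10], and Lemma 1 is a version of that device for the smooth maximum used in [13].

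We now fix the notation. Let $\mathcal C$ be a countable class of measurable subsets of a space $\mathfrak X$, at least one of which is neither empty nor all of $\mathfrak X$. Its VC dimension $d$ is the largest size of a set on which $\mathcal C$ cuts out all subsets; we put $d=1$ if this number is zero. For a real function $g$ on $\mathcal C$ write $\|g\|=\sup_{A\in\mathcal C}|g(A)|$.

The observations $X_1,\dots,X_n$ are independent with unknown distribution $P$, and $P_n$ is their sample distribution. A procedure selects a real function $g$ on $\mathcal C$, possibly by randomization, and $g$ need not be a measure. For a weight function $W$ put
$$\bar R_n(W)=\sup_P E\,W(\|P_n-P\|),\qquad R_n(W)=\inf\,\sup_P E\,W(\|g-P\|),$$
the infimum being over all procedures. When $W(t)=t$ we write $\bar R_n$ and $R_n$. Let $\mathcal W$ be the class of nondecreasing functions of the form
$$W(t)=\int_{[0,\infty)}(t-r)_+\,\omega(dr),\tag{1.1}$$
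where $\omega$ is a signed measure of total variation at most $1$. This class contains $W(t)=t$, and its members have Lipschitz constant at most $1$.

By $B_P$ we denote the centered Gaussian process on $\mathcal C$ with covariance $P(A\cap A')-P(A)P(A')$, and we put $\Gamma=\sup_PE\|B_P\|$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

**THEOREM 1.** *Let $W\in\mathcal W$.*

(i) *If $\mathcal C$ has $N$ members and $H=\log(2N+1)$, then for all $n$,*
$$0\le\bar R_n(W)-R_n(W)\le C(H/n)^{5/6}.\tag{1.2}$$

(ii) *If $\mathcal C$ has VC dimension $d\le n$, then*
$$0\le\bar R_n(W)-R_n(W)\le C(d/n)^{5/6}\log^{2/3}(en/d),\tag{1.3}$$
*and*
$$1\le \bar R_n/R_n\le1+C(d/n)^{1/3}\log^{2/3}(en/d).\tag{1.4}$$

Some restriction on $d/n$ is necessary. If $d\ge3n$, take $P$ uniform on $3n$ points on which $\mathcal C$ cuts out all subsets. The unobserved points show that $\bar R_n\ge2/3$, while $g\equiv1/2$ shows that $R_n\le1/2$.

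Besides the inequalities of Hoeffding and McDiarmid and the Gaussian Poincaré inequality, we shall use the following known results.

A. (Prékopa [14].) If $f$ is a bounded log-concave function and $Z$ is a Gaussian vector, then $Ef(y+Z)$ is log-concave in $y$.

B. (Anderson [15].) If $Z$ is a centered Gaussian vector and $W$ is nondecreasing, then $EW(\|Z-y\|)\ge EW(\|Z\|)$ for every $y$.

C. (See [11].) Let $\mathfrak X$ be finite, $P=(p_x)$ and $\alpha>0$. Let the $\gamma_x$ be independent gamma variables with shapes $\alpha p_x$ and scale $1$, and let $G=\sum\gamma_x$. Then $Q=(\gamma_x/G)$ is independent of $G$. Its law is the Dirichlet distribution $\mathcal D(\alpha P)$. If $Q$ has this a priori law and $n$ observations are drawn from $Q$, its a posteriori law is $\mathcal D(\alpha P+nP_n)$.

D. (Haussler [16].) For every $P$ and $0<\epsilon\le1$, a subclass of $\mathcal C$ whose distinct members satisfy $P(A\triangle A')>\epsilon$ has at most $e(d+1)(2e/\epsilon)^d$ members.

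E. (Corollary 5.1 of [17], with the covering numbers supplied by D.) For $n\ge d$ and $0<\epsilon\le1$,
$$E\|P_n-P\|\le C(d/n)^{1/2},\tag{1.5}$$
$$E\sup_{P(A\triangle A')\le\epsilon}|(P_n-P)(A)-(P_n-P)(A')|\le C\Big(\frac{\epsilon d\log(e/\epsilon)}n\Big)^{1/2}+C\,\frac{d\log(e/\epsilon)}n.\tag{1.6}$$
Letting $n\to\infty$ on finite subclasses gives $\Gamma\le Cd^{1/2}$. It also bounds the expectation corresponding to (1.6) for $B_P$ by $C(\epsilon d\log(e/\epsilon))^{1/2}$.

F. (The mean central limit theorem; see [18].) If the $Y_i$ are independent centered real variables with total variance $s^2$, then
$$\Big|E\big|\textstyle\sum Y_i\big|-s(2/\pi)^{1/2}\Big|\le Cs^{-2}\textstyle\sum E|Y_i|^3.$$

## 2. Gaussian approximation of expected maxima

The object of this section is Lemma 3, which compares Poisson and gamma noise with Gaussian noise. Its bounds depend neither on the number of cells nor on their probabilities.

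Let $\mathfrak X$ be finite and $P=(p_x)$. For each $x$ let $a(x)$ be a vector in $[-1,1]^J$, where $J\ge3$, and put $H=\log J$. Let
$$Z=\sum_xp_x^{1/2}\xi_xa(x),$$
where $\xi=(\xi_x)$ is standard normal. For $y\in R^J$ and $\tau>0$ define
$$M(y)=\max_jy_j,\qquad M_\tau(y)=\tau\log\sum_je^{y_j/\tau},\qquad u_t(y)=EM_\tau(y+t^{1/2}Z).$$
All derivatives of $M_\tau$ of positive order are bounded. If $\partial_x$ denotes differentiation along $a(x)$, then
$$0\le M_\tau-M\le\tau H,\qquad \frac{\partial u_t}{\partial t}=\frac12\sum_xp_x\partial_x^2u_t.\tag{2.1}$$

**LEMMA 1.** *For all $t>0$, all $y$ and all real $w$,*
$$\sum_xp_x\Big|u_t(y+wa(x))-u_t(y)-w\partial_xu_t(y)-\frac{w^2}2\partial_x^2u_t(y)\Big|\le|w|^3e^{2|w|/\tau}\min\Big(\frac Ht,\frac2{\tau^2}\Big).\tag{2.2}$$

PROOF. Let $q_j(y)=e^{y_j/\tau}/\sum_ie^{y_i/\tau}$ and $\pi_j(y)=Eq_j(y+t^{1/2}Z)$. The $\pi_j$ are the partial derivatives of $u_t$. They are positive and sum to $1$. Each $q_j$ is log-concave, so by A each $\pi_j$ is log-concave.

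Fix $y$, write $\pi_j=\pi_j(y)$, and put $\ell_j(x)=\partial_x\log\pi_j(y)$. Since $|\partial_x\log q_j|\le2/\tau$, we have $|\ell_j(x)|\le2/\tau$. For fixed $x$ let
$$\delta_j(s)=\pi_j(y+sa(x))-\pi_j-s\pi_j\ell_j(x).$$
Log-concavity gives $\pi_j(y+sa(x))\le\pi_je^{s\ell_j(x)}$, and hence
$$\delta_j(s)\le\tfrac12s^2e^{2|s|/\tau}\pi_j\ell_j(x)^2.$$
Since $\sum_j\delta_j(s)=0$, this one-sided bound implies
$$\sum_j|\delta_j(s)|\le s^2e^{2|s|/\tau}\sum_j\pi_j\ell_j(x)^2.$$
The remainder in (2.2) equals $\int_0^w\sum_ja_j(x)\delta_j(s)\,ds$. The left side of (2.2) is therefore at most $\frac13|w|^3e^{2|w|/\tau}I$, where
$$I=\sum_j\pi_j\sum_xp_x\ell_j(x)^2\le4/\tau^2.$$

It remains to show that $I\le2H/t$. Let $E_j$ denote expectation when the law of $\xi$ is reweighted by $q_j(y+t^{1/2}Z)/\pi_j$. Gaussian integration by parts shows that $m_j=E_j\xi$ has coordinates $(tp_x)^{1/2}\ell_j(x)$. By Jensen's inequality and $q_j\le1$,
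$$e^{|m_j|^2}\le E_je^{\langle m_j,\xi\rangle}\le\pi_j^{-1}e^{|m_j|^2/2}.$$
Thus $tI=\sum_j\pi_j|m_j|^2\le2\sum_j\pi_j\log(1/\pi_j)\le2H$. This proves the lemma.

Let $\nu$ be a measure on $(0,\infty)$ with $v=\int w^2\,d\nu<\infty$. We write $Y_\nu$ for the centered sum of the vectors $wa(x)$ over the points $(w,x)$ of a Poisson process of intensity $\nu\times P$, taken independent of $Z$. It has the same covariance as $v^{1/2}Z$.

**LEMMA 2.** *Suppose that $\nu$ is finite and nonzero, and that $\beta=\int w^3e^{2w/\tau}d\nu<\infty$. Then for all $t\ge0$ and all $y$,*
$$\big|EM(y+t^{1/2}Z+Y_\nu)-EM(y+(t+v)^{1/2}Z)\big|\le\tau H+\beta\int_0^1\min\Big(\frac H{t+sv},\frac2{\tau^2}\Big)ds.$$

PROOF. By (2.1), replacing $M$ by $M_\tau$ changes the difference by at most $\tau H$. The new difference is $f(1)-f(0)$, where
$$f(s)=Eu_{t+(1-s)v}(y+Y_{s\nu}).$$
Write $u=u_{t+(1-s)v}$ and $y'=y+Y_{s\nu}$. The generator of the compound Poisson process and (2.1) give
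$$f'(s)=E\int\sum_xp_x\Big[u(y'+wa(x))-u(y')-w\partial_xu(y')-\frac{w^2}2\partial_x^2u(y')\Big]\nu(dw).$$
Apply Lemma 1 and integrate over $s$.

**LEMMA 3.** (a) *If $\nu$ is a mass $n$ at the point $1$, then*
$$\sup_y\big|EM(y+Y_\nu)-EM(y+n^{1/2}Z)\big|\le CH\log(e+n/H).$$

(b) *If $\alpha>0$ and the $\gamma_x$ are as in* C, *then*
$$\sup_y\Big|EM\Big(y+\sum_x(\gamma_x-\alpha p_x)a(x)\Big)-EM(y+\alpha^{1/2}Z)\Big|\le CH.$$

PROOF. Part (a) is Lemma 2 with $t=0$ and $\tau=1$.

The sum in (b) has the law of $Y_\nu$ with $\nu(dw)=\alpha w^{-1}e^{-w}dw$. We introduce its jumps in decreasing order of size, so that the Gaussian variance still present is always large enough to smooth the next group.

Let $\nu_0$ be the restriction of $\nu$ to $(1,\infty)$, and let $\nu_i$ be its restriction to $(2^{-i},2^{1-i}]$ for $i\ge1$. Let the vectors $Y_i=Y_{\nu_i}$ be independent. Put $t_{-1}=\alpha$ and, for $i\ge0$,
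$$t_i=\alpha\int_0^{2^{-i}}we^{-w}dw\ge c\,\alpha4^{-i},\qquad\tau_i=2^{2-i}.$$
Then $\int w^2d\nu_i=t_{i-1}-t_i$ and $\int w^3e^{2w/\tau_i}d\nu_i\le C\alpha8^{-i}$. For $i\ge-1$ let
$$e_i=EM(y+Y_0+\dots+Y_i+t_i^{1/2}Z).$$
Apply Lemma 2 conditionally on $Y_0,\dots,Y_{i-1}$, with $t=t_i$ and $\tau=\tau_i$. This gives $|e_i-e_{i-1}|\le C2^{-i}H$. Now $e_{-1}=EM(y+\alpha^{1/2}Z)$, and $e_i\to EM(y+Y_\nu)$ by convergence in mean square. Summing over $i$ proves (b).

## 3. The multinomial and Dirichlet results

In this section $\mathfrak X$ is finite, $\mathcal C$ has $N$ members, and $H=\log(2N+1)$. For random functions $U$ and $V$ on $\mathcal C$ define
$$\zeta(U,V)=\sup_{y,\ r\ge0}\big|E(\|U-y\|-r)_+-E(\|V-y\|-r)_+\big|,$$
where $y$ ranges over the real functions on $\mathcal C$. This quantity depends only on the two laws. It satisfies the triangle inequality, is homogeneous of degree one, and is at most $E\|U-V\|$. It does not increase when the same independent term is added to $U$ and $V$. By (1.1),
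$$\big|EW(\|U-y\|)-EW(\|V-y\|)\big|\le\zeta(U,V)\qquad(W\in\mathcal W).\tag{3.1}$$

When $Q$ is random, $B_Q$ denotes a process which, given $Q$, is the Gaussian process belonging to $Q$.

**LEMMA 4.** *Let $\alpha\ge1$ and let $Q$ have the law $\mathcal D(\alpha P)$. Then*
$$\zeta\big(n^{1/2}(P_n-P),B_P\big)\le CHn^{-1/2}\log(e+n/H),\tag{3.2}$$
$$\zeta\big(\alpha^{1/2}(Q-P),B_P\big)\le CH\alpha^{-1/2},\tag{3.3}$$
$$\zeta(B_Q,B_P)\le CH\alpha^{-1/2}.\tag{3.4}$$

PROOF. Let $b(x)$ be the function $A\mapsto1_A(x)-P(A)$. Then $\sum p_xb(x)=0$, and we may take $B_P=\sum p_x^{1/2}\xi_xb(x)$. The function $\varphi(U)=(\|U-y\|-r)_+$ is the largest coordinate of a translate of $(U,-U,0)$. Hence Lemma 3, with $a(x)=(b(x),-b(x),0)$, gives bounds on $\zeta$.

Put $T_l=\sum_{i\le l}b(X_i)$. The usual exponential moment bound for a maximum gives
$$E\|B_P\|\le H^{1/2},\qquad E\|T_l\|\le(lH)^{1/2}.\tag{3.5}$$
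We prove the three assertions in turn.

1. For $l'\le l$ we have $E(T_l\mid T_{l'})=T_{l'}$ and $E(T_{l'}\mid T_l)=(l'/l)T_l$. Since $\varphi$ is convex with Lipschitz constant $1$,
$$E\varphi(T_l)\ge E\varphi(T_{l'})\ge E\varphi\big((l'/l)T_l\big)\ge E\varphi(T_l)-(l-l')(H/l)^{1/2}.$$
Thus $\zeta(T_l,T_n)\le|l-n|(H/n)^{1/2}$ for every $l$. Replacing $n$ by an independent Poisson variable of mean $n$ therefore moves $T_n$ by at most $H^{1/2}$ in $\zeta$. Lemma 3(a) now gives (3.2).

2. In the notation of C, we have $\sum\gamma_xb(x)=G(Q-P)$. By Lemma 3(b),
$$\zeta\big(G(Q-P),\alpha^{1/2}B_P\big)\le CH.\tag{3.6}$$
Take $y=0$ and $r=0$, and use the independence of $G$ and $Q$. We find $\alpha E\|Q-P\|\le(\alpha H)^{1/2}+CH$, and so
$$\alpha^{1/2}E\|Q-P\|\le CH.\tag{3.7}$$
Since $E|G-\alpha|\le\alpha^{1/2}$, replacing $G$ by $\alpha$ in (3.6) costs at most $CH$. This proves (3.3).

3. Let $(\gamma_x')$ be an independent copy of $(\gamma_x)$, and take $\xi$ independent of both. The variables $\gamma_x-\gamma'_x$ and $(2\gamma_x)^{1/2}\xi_x$ have the same characteristic function $(1+s^2)^{-\alpha p_x}$. Two applications of (3.6) therefore show that $V=\sum\gamma_x^{1/2}\xi_xb(x)$ satisfies
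$$\zeta(V,\alpha^{1/2}B_P)\le CH.$$
Also
$$V=G^{1/2}\big(B_Q+\xi'(Q-P)\big),$$
where $\xi'=\sum Q(\{x\})^{1/2}\xi_x$ is standard normal given $(\gamma_x)$. Since $E|G^{1/2}-\alpha^{1/2}|\le1$, (3.5) and (3.7) give $E\|V-\alpha^{1/2}B_Q\|\le CH$. This proves (3.4), and with it the lemma.

## 4. Proof of Theorem 1 when $\mathcal C$ is finite

The following lower bound is the statistical part of the argument. The space $\mathfrak X$ is again arbitrary.

**LEMMA 5.** *Let $\mathcal C$ have $N$ members, and let $H=\log(2N+1)$. For every $P$, every $W\in\mathcal W$ and every real $k\ge1$,*
$$R_n(W)\ge EW(n^{-1/2}\|B_P\|)-\frac{k\,E\|B_P\|}{2n^{3/2}}-\frac{CH}{(kn)^{1/2}}.\tag{4.1}$$

PROOF. Choose one point in each nonempty atom of the field generated by $\mathcal C$, and move the $P$-mass of the atom to that point. This changes neither the law of $B_P$ nor that of $P_n-P$ on $\mathcal C$. Restricting the unknown distribution to these points can only lower the minimax risk. We may therefore suppose $\mathfrak X$ finite.

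Give the unknown distribution $Q$ the a priori law $\mathcal D(kP)$. Put $s=(n+k)^{1/2}$ and $\hat Q=(kP+nP_n)/s^2$. Given the sample, $Q$ has the law $\mathcal D(s^2\hat Q)$ and is independent of the decision $g$. Let $E'$ denote expectation given the sample and $g$. We apply (3.3), then B, then (3.4), with $\hat Q$ in place of $P$ and $\alpha=s^2$:
$$\begin{aligned}E'W(\|Q-g\|)&\ge E'W\big(\|s^{-1}B_{\hat Q}-(g-\hat Q)\|\big)-CH/s^2\\&\ge E'W(s^{-1}\|B_{\hat Q}\|)-CH/s^2\\&\ge E'W(s^{-1}\|B_Q\|)-CH/s^2.\end{aligned}$$

Take expectations. Unconditionally $Q$ has the law $\mathcal D(kP)$, so (3.4) applies once more, now with $\alpha=k$. The Bayes risk of every procedure is thus at least
$$EW(s^{-1}\|B_P\|)-\frac{CH}{sk^{1/2}}-\frac{CH}{s^2}.$$
Both denominators are at least $(kn)^{1/2}$. Since $n^{-1/2}-s^{-1}\le k/(2n^{3/2})$ and $W$ has Lipschitz constant at most $1$, (4.1) follows.

PROOF OF THEOREM 1(i). If $H>n$ there is nothing to prove, because $\bar R_n(W)\le1$. Otherwise take $k=(Hn^2)^{1/3}$. By (3.5), both error terms in (4.1) are at most $C(H/n)^{5/6}$. By (3.2) and the reduction to a finite space made above,
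$$\big|EW(\|P_n-P\|)-EW(n^{-1/2}\|B_P\|)\big|\le C(H/n)\log(e+n/H).\tag{4.2}$$
This is also at most $C(H/n)^{5/6}$. Taking the supremum over $P$ gives (1.2).

## 5. Completion of the proof of Theorem 1; passage to classes of finite VC dimension

Let $d\le n$, and put
$$\Lambda=\log(en/d),\qquad\Delta=(d/n)^{5/6}\Lambda^{2/3}.$$

Fix $P$. Let $\mathcal C_0$ be a maximal subclass of $\mathcal C$ whose distinct members satisfy $P(A\triangle A')>d/n$. By D, the quantity $H$ belonging to $\mathcal C_0$ is at most $Cd\Lambda$. By E, replacing $\mathcal C$ by $\mathcal C_0$ changes each of $EW(\|P_n-P\|)$ and $EW(n^{-1/2}\|B_P\|)$ by at most $Cd\Lambda/n$. The same replacement can only decrease the minimax risk.

Apply (4.1) and (4.2) to $\mathcal C_0$, with $k=(d\Lambda^2n^2)^{1/3}$. Since $E\|B_P\|\le Cd^{1/2}$, the two error terms in (4.1) are at most $C\Delta$. The right side of (4.2) is at most $Cd\Lambda^2/n\le C\Delta$. Taking the supremum over $P$, we obtain
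$$\sup_PEW(n^{-1/2}\|B_P\|)-C\Delta\le R_n(W)\le\bar R_n(W)\le\sup_PEW(n^{-1/2}\|B_P\|)+C\Delta.\tag{5.1}$$
This proves (1.3).

To deduce (1.4) we need a lower bound for $R_n$. If $d\ge2$, let $P$ be uniform on $d$ points on which $\mathcal C$ cuts out all subsets. Then $B_P$ is a signed measure of total mass zero whose point masses have variance $(d-1)/d^2$. Its norm is half its total variation, so
$$E\|B_P\|=\big((d-1)/2\pi\big)^{1/2}.$$
If $d=1$, choose $P$ giving probability $1/2$ to a member of $\mathcal C$. In either case $\Gamma\ge cd^{1/2}$.

By (5.1) there is an absolute integer $C_0$ such that $R_n\ge c(d/n)^{1/2}$ for $n\ge C_0d$. Since $R_n$ is nonincreasing in $n$, we have, with a smaller $c$,
$$R_n\ge c(d/n)^{1/2}\qquad\text{for all }n\ge d.\tag{5.2}$$
Dividing (1.3) by (5.2) gives (1.4). Theorem 1 is proved.

## 6. The exponents cannot be improved

We now show that (1.2) has the right order for the worst classes, and that (1.3) and (1.4) have the right order apart from the logarithm.

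**THEOREM 2.** *There are absolute constants $c,\epsilon_0>0$ with the following property. For each $0<\epsilon<\epsilon_0$ and all $n\ge n_0(\epsilon)$, there is a class of subsets of $\{1,\dots,n\}$ with $H\le\epsilon n$ and $d\le\epsilon n$ for which*
$$\bar R_n-R_n\ge c\,\epsilon^{5/6},\qquad\bar R_n/R_n\ge1+c\,\epsilon^{1/3}.$$

The class will consist of many random sets, each of which may be reversed on any of a number of small random cells. The maximum error then has a main term, from the choice of the set, and a smaller term, from the cells. If most of the mass lies on points with expected count at most $L$, shrinking the counts reduces the main term by a fraction of order $1/L$. If much of it lies on heavier points, the cells often miss those points, and the smaller term loses a fixed fraction. We choose the parameters so that these two savings are of the same order.

Fix a large integer $L$ and put
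$$\theta=L^{-3/2},\quad h=\theta^2n/2,\quad K=\lceil e^h\rceil,\quad D=\lfloor\theta^2n/16\rfloor,\quad q=L/n,\quad\rho=Dq,$$
$$r_0=\theta n+D(2L/\pi)^{1/2}.$$
Throughout this section $n\to\infty$ with $L$ fixed. All $o$-terms are uniform in $P$, and the constants $C$ do not depend on $L$. Note that $\rho\le L^{-2}/16$ and $\rho\to L^{-2}/16$. Each of $D$, $\rho\theta n$ and $\theta^3n$ is at most $nL^{-3}$.

A *block* is generated as follows. Each $x\in\{1,\dots,n\}$ receives a fair sign $\sigma_x$ and a label $c_x\in\{0,\dots,D\}$, all independently. Each nonzero label has probability $q$. The block consists of the functions
$$f(x)=\sigma_xs_{c_x},\qquad(s_0,\dots,s_D)\in\{-1,1\}^{D+1}.$$
Take $K$ independent blocks, and let $\mathcal C$ consist of the sets $A_f=\{f=1\}$ for all their members $f$. Then $N\le K2^{D+1}$ and $d\le\log_2(K2^{D+1})$, so for large $n$,
$$H\le nL^{-3},\qquad d\le nL^{-3}.\tag{6.1}$$

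For a single block and $v\in R^n$ put
$$S_i(v)=\sum_{c_x=i}\sigma_xv_x,\qquad U(v)=\sum_{i=1}^D|S_i(v)|,\qquad T(v)=\max_f|\langle v,f\rangle|=|S_0(v)|+U(v).$$
Let $\mu(v)=E|S_1(v)|$, so that $EU(v)=D\mu(v)$. The function $\mu$ is a norm with $\mu(v)\le q\sum|v_x|$. By Jensen's inequality it does not increase when coordinates are replaced by zero. Finally, put
$$\Psi(v)=\sum_x\min(\theta v_x^2/2,\,|v_x|)+D\mu(v).$$

**LEMMA 6.** *For every $v$,*
$$\operatorname{Var}U(v)\le\rho\sum_x v_x^2,\qquad Ee^{\theta T(v)}\le2\exp\{(1+C\rho)\theta\Psi(v)\}.$$

PROOF. Resetting $c_x$ to $0$ changes $U$ by at most $|v_x|1\{c_x\ne0\}$, and gives a variable which does not depend on $(\sigma_x,c_x)$. Reveal the pairs $(\sigma_x,c_x)$ one at a time. The $x$th martingale difference of $U$ is then bounded by $2|v_x|$ and has conditional variance at most $\rho v_x^2$. This gives the first assertion.

Suppose that all $|v_x|\le2/\theta$. The same martingale gives
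$$Ee^{\theta U}\le\exp\Big\{\theta D\mu(v)+C\rho\theta^2\sum v_x^2\Big\}.$$
Given the labels, $S_0$ is independent of $U$, and the conditional expectation of $e^{\theta|S_0|}$ is at most $2\exp(\theta^2\sum v_x^2/2)$. This proves the second assertion for such $v$.

In general, replace by zero the coordinates with $|v_x|>2/\theta$. They contribute to $T(v)$ at most the sum of their absolute values, and this is exactly their contribution to the first sum in $\Psi(v)$. The lemma follows.

Let $\mathbf n=(n_x)$ be the vector of counts in the sample, and let $\lambda_x=np_x$. Then
$$2n(P_n-P)(A_f)=\langle\mathbf n-\lambda,f\rangle.$$

**LEMMA 7.** *With probability tending to one, the class $\mathcal C$ satisfies $2n\bar R_n\ge r_0-CnL^{-3}$.*

PROOF. Let $P$ be uniform and $v_x=n_x-1$. Any two counts are asymptotically independent Poisson variables of mean $1$, and all their moments are bounded. Hence, with probability tending to one,
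$$\sum v_x^2=n+o(n),\qquad\sum v_x^4=4n+o(n).$$
Fix such a $v$. By F, $\mu(v)\ge(2L/\pi)^{1/2}-C$. Let $V=\sum_{c_x=0}v_x^2$. By Chebyshev's inequality and Lemma 6, a block satisfies
$$U(v)\ge D(2L/\pi)^{1/2}-CD-o(n),\qquad V=(1-\rho)n+o(n)\tag{6.2}$$
with probability at least $1/2$.

Condition on the labels and on the signs with nonzero label, and suppose that (6.2) holds. Reweight the law of the remaining signs in proportion to $e^{\theta S_0}$. Under the new law $S_0$ has variance at most $V$ and mean
$$\bar S=\sum_{c_x=0}v_x\tanh\theta v_x\ge\theta V-\tfrac13\theta^3\sum v_x^4\ge\theta n-CnL^{-3}.$$
Thus $|S_0-\bar S|\le n^{2/3}$ with new probability at least $1/2$. The original probability of this event is at least
$$\tfrac12\exp\Big\{-\theta\bar S-\theta n^{2/3}+\sum_{c_x=0}\log\cosh\theta v_x\Big\}.$$
Since $z\tanh z-\log\cosh z\le z^2/2$, this is at least
$$\tfrac12\exp\{-\theta^2V/2-\theta n^{2/3}\}=e^{-(1-\rho)h-o(n)}.$$

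Each block therefore satisfies $T(v)\ge r_0-CnL^{-3}$ with probability at least $e^{-(1-\rho)h-o(n)}$. There are at least $e^h$ independent blocks, and $\rho h/n$ has a positive limit, so with probability tending to one some block does so.

By Fubini's theorem and Markov's inequality, for all classes outside an event of probability $o(1)$, the sample satisfies $2n\|P_n-P\|\ge r_0-CnL^{-3}$ with probability $1-o(1)$. Taking expectations proves the lemma.

We turn to the competing procedure. Put
$$c_0=\frac4\pi\int_3^\infty e^{-s^2/2}s^{-2}ds,\qquad a=c_0/8<1/4,\qquad z_x=\frac aL\min(n_x,2L).$$

**LEMMA 8.** *For large $n$ and every $P$, the vector $v=\mathbf n-\lambda-z$ satisfies*
$$E\Psi(v)\le r_0-\theta n/2-(a/4)nL^{-5/2}+CnL^{-3}.\tag{6.3}$$

PROOF. Call $x$ heavy if $\lambda_x>L$, and let $\eta$ be the total probability of the heavy points. There are at most $\eta n/L$ of them.

If $n'_x$ is binomial with parameters $n-1$ and $p_x$, then
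$$\operatorname{Cov}(n_x,z_x)=(a/L)\,\lambda_x(1-p_x)\Pr\{n'_x<2L\}.$$
The last probability is at least $1/2$ when $x$ is not heavy. Also $Ez_x^2\le2a^2\lambda_x/L$. Hence
$$Ev_x^2\le\lambda_x\Big(1-\frac aL1\{\lambda_x\le L\}+\frac{2a^2}L\Big),\tag{6.4}$$
and so
$$\frac\theta2\sum_xEv_x^2\le\frac{\theta n}2-\Big(\frac a2(1-\eta)-a^2\Big)nL^{-5/2}.\tag{6.5}$$

Next, the formula for an absolute moment in terms of the characteristic function gives
$$\mu(v)=\frac2\pi\int_0^\infty\Big[1-\prod_x\big(1-q(1-\cos tv_x)\big)\Big]\frac{dt}{t^2}.$$
We use $1-y\ge e^{-y/(1-2q)}$ for $0\le y\le2q$, and then the concavity of $1-e^{-y}$. This yields
$$E\mu(v)\le\frac1{1-2q}\cdot\frac2\pi\int_0^\infty\big(1-e^{-\psi(t)}\big)\frac{dt}{t^2},\qquad\psi(t)=q\sum_xE(1-\cos tv_x).$$

Substitute $t=s(L+1)^{-1/2}$. By (6.4) the $x$th term of $\psi$ is at most $p_xs^2/2$, and it is also at most $2q$. Thus $\psi\le s^2/2$ for all $s$, while for $s\ge3$,
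$$\psi\le(1-\eta)s^2/2+2\eta\le s^2/2-2\eta.$$
Since $e^{2\eta}\ge1+2\eta$, it follows that
$$E\mu(v)\le\frac{(L+1)^{1/2}}{1-2q}\big((2/\pi)^{1/2}-c_0\eta\big).$$
Recalling that $c_0/16=a/2$, we obtain
$$D\,E\mu(v)\le D(2L/\pi)^{1/2}-(a/2)\eta\,nL^{-5/2}+CnL^{-3}.\tag{6.6}$$
Add (6.5) and (6.6). The terms in $\eta$ cancel, and $a/2-a^2\ge a/4$. This proves (6.3).

The correction $z$ could give a large bias on the few sets which happen to be aligned with $P$, so we truncate it. Let $[y]$ denote the point of the interval $[-\theta n/4,\theta n/4]$ nearest to $y$, and define
$$g(A_f)=P_n(A_f)-\frac{[\langle z,f\rangle]}{2n}.\tag{6.7}$$

**LEMMA 9.** *With probability tending to one, the class $\mathcal C$ is such that the procedure* (6.7) *satisfies*
$$2n\sup_PE\|g-P\|\le r_0-(a/4)nL^{-5/2}+CnL^{-3}.$$

PROOF. Write $e(f)=2n(g-P)(A_f)$, and put
$$r=r_0-(a/4)nL^{-5/2}+C_1nL^{-3},$$
where $C_1$ is a sufficiently large absolute constant. The proof has three steps.

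1. Fix $P$. Call a sample *regular* if $v=\mathbf n-\lambda-z$ satisfies $\Psi(v)\le E\Psi(v)+n^{2/3}$. Changing one observation changes $v$ by at most $2$ in the $\ell^1$ norm, and hence changes $\Psi(v)$ by at most $6$. By McDiarmid's inequality the sample is regular with probability $1-o(1)$.

Fix a regular sample and let the block be random. Since $h/\theta=\theta n/2$, Lemmas 6 and 8 give, when $C_1$ is large enough,
$$\Pr\{T(v)>r\}\le2\exp\{-h-\theta nL^{-3}\}.$$
Also $\sum z_x^2\le2a^2n/L$. For $L\ge6$, Hoeffding's inequality therefore gives
$$\Pr\{T(z)>\theta n/4\}\le2^{D+1}e^{-hL/2}\le2e^{-2h}.$$
If neither event occurs, the truncation in (6.7) has no effect on the block, and $\max_f|e(f)|=T(v)\le r$.

2. For the $b$th block let $Y_b$ be the probability, over the sample alone, that the sample is regular and that $|e(f)|>r$ for some $f$ in the block. The $Y_b$ are independent. By the first step, $\sum_bEY_b\le\delta_n$, where $\delta_n\to0$ does not depend on $P$.

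We also have a bound valid for every possible block. Since $r\ge3\theta n/4$, the inequality $|e(f)|>r$ forces $|\langle\mathbf n-\lambda,f\rangle|>\theta n/2$. Each block is closed under $f\mapsto-f$, so Hoeffding's inequality gives
$$Y_b\le2^{D+1}e^{-\theta^2n/8}\le2e^{-D}=:\beta.$$
From $e^y\le1+2y$ on $[0,1]$ we obtain $E\exp(\sum_bY_b/\beta)\le\exp(2\delta_n/\beta)$. Consequently
$$\Pr\Big\{\sum_bY_b>2\delta_n+n^2\beta\Big\}\le e^{-n^2}.\tag{6.8}$$

3. There are at most $(n^3+1)^n$ distributions whose masses are multiples of $n^{-3}$. By (6.8), with probability tending to one the class is such that, under each of them, $2n\|g-P\|\le r$ with probability $1-o(1)$. Since $\|g-P\|\le2$, the risk at each of them is at most $r/(2n)+o(1)$.

Every $P$ is within $n^{-2}$ in total variation of one of these distributions. The laws of the two samples are then within $n^{-1}$ of each other, so the two risks differ by $O(1/n)$. This proves the lemma.

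PROOF OF THEOREM 2. Take $L=\lceil\epsilon^{-1/3}\rceil$. For large $n$ some class satisfies the conclusions of both Lemma 7 and Lemma 9. For this class,
$$\bar R_n-R_n\ge(a/8)L^{-5/2}-CL^{-3}\ge c\,\epsilon^{5/6},$$
provided $\epsilon_0$ is small enough. The bounds on $H$ and $d$ follow from (6.1). Finally, (3.5) gives $R_n\le\bar R_n\le\epsilon^{1/2}$, which yields the bound on the ratio.

## 7. Other weight functions; the sample d.f. in growing dimension

Because Theorem 1 is uniform over $\mathcal W$, it extends to general monotone weight functions and to probabilities of error.

**THEOREM 3.** *Let $\mathcal C_n$ be classes as in Section 1, with VC dimensions $d_n=o(n)$.*

(i) *Let $W$ be continuous, nonnegative and nondecreasing, with $W(t)>0$ for $t>0$ and*
$$\int_0^\infty tW(t)e^{-t^2}dt<\infty.$$
*For the loss $W((n/d_n)^{1/2}\|g-P\|)$, the ratio of the maximum risk of $P_n$ to the minimax risk tends to $1$.*

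(ii) *If also $d_n\to\infty$, then for each $0<\delta<1$,*
$$\sup_P\Pr\{\|P_n-P\|>(1+\delta)\bar R_n\}\to0,\qquad\inf\,\sup_P\Pr\{\|g-P\|>(1-\delta)\bar R_n\}\to1,$$
*the infimum being over all procedures.*

PROOF. (i) Put $D_n=(n/d_n)^{1/2}\|P_n-P\|$. By (1.5) and McDiarmid's inequality, $\Pr\{D_n>t\}\le Ce^{-t^2}$. Given $\epsilon>0$, we can therefore choose $t_0$ so that replacing $W(t)$ by $W(\min(t,t_0))$ lowers the maximum risk of $P_n$ by at most $\epsilon$. This replacement does not raise the minimax risk.

The truncated function is uniformly within $\epsilon$ of a nondecreasing piecewise linear function $W_1$ with finitely many pieces. The function
$$t\mapsto(d_n/n)^{1/2}\big[W_1((n/d_n)^{1/2}t)-W_1(0)\big]$$
is a member of $\mathcal W$ multiplied by a constant independent of $n$. By (1.3) the two risks for $W_1$ differ by $o(1)$. Since $\epsilon$ is arbitrary, so do the two risks for $W$.

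By (5.2) we have $\sup_PED_n\ge c$, while $ED_n^2\le C$. Hence for some $P$ the variable $D_n$ exceeds a positive constant with probability bounded away from zero. The maximum risk of $P_n$ is therefore bounded away from zero, and (i) follows.

(ii) By McDiarmid's inequality, $\|P_n-P\|$ differs from its mean by $O(n^{-1/2})$ in probability, uniformly in $P$. By (5.2) this is $o(\bar R_n)$, which gives the first limit.

Let $W_0$ equal $0$ up to $(1-\delta)\bar R_n$, equal $1$ from $(1-\delta/2)\bar R_n$ on, and be linear in between. The same concentration gives $\bar R_n(W_0)\to1$. Since $(\delta\bar R_n/4)W_0\in\mathcal W$, (1.3) and (5.2) give $R_n(W_0)\to1$. This implies the second limit.

We return to the problem of [2]. A d.f. $F$ on $R^m$ is estimated by a function $g$, with loss $\sup_z|g(z)-F(z)|$. Let $\bar R_{n,m}$ be the maximum risk of the sample d.f., and let $R_{n,m}$ be the minimax risk.

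**THEOREM 4.** *Let $F$ range over any class of d.f.'s on $R^m$ which contains the absolutely continuous ones. For $m\le n$,*
$$1\le\bar R_{n,m}/R_{n,m}\le1+C(m/n)^{1/3}\log^{2/3}(en/m).\tag{7.1}$$
*Moreover, there is a constant $\kappa$, with $\pi^{1/2}/2\le\kappa\le(2\log2)^{1/2}$, such that*
$$R_{n,m}\sim\bar R_{n,m}\sim\kappa(m/n)^{1/2}\qquad\text{whenever }m\to\infty\text{ and }m/n\to0.\tag{7.2}$$

PROOF. 1. Let $\mathcal C$ be the class of orthants $\{x\le z\}$ with rational $z$. Its VC dimension is $m$. Restricting the loss to rational $z$ leaves the loss of the sample d.f. unchanged, by right continuity, and does not increase that of any other procedure.

Every nonempty atom of a field generated by finitely many orthants contains a cube. In the proof of Lemma 5 we may replace the point chosen in each atom by the uniform distribution on such a cube, without changing the a posteriori law of the masses. The lower bounds in (5.1) and (5.2) therefore hold when $F$ is restricted to be absolutely continuous. This proves (7.1). Writing $\Gamma_m$ for $\Gamma$, we see also that (7.2) will follow from $\Gamma_m\sim\kappa m^{1/2}$.

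2. For $P$ with finite support put
$$V_P(z)=\sum_{x\le z}p_x^{1/2}\xi_x,\qquad w_m=\sup_PE\max_zV_P(z).$$
Passing to finite subclasses of $\mathcal C$ shows that such $P$ suffice in the definition of $\Gamma_m$. We may take $B_P(z)=V_P(z)-F(z)V_P(\infty)$, so the expected maxima of $B_P$ and $V_P$ differ by at most $1$. The variables $\max B_P$ and $\max(-B_P)$ have the same law, and by the Poincaré inequality their variance is at most $1/4$. Hence $|\Gamma_m-w_m|\le2$.

3. Take $P$ on $R^m$ and $P'$ on $R^{m'}$, both with finite support. After translation we may suppose that their supports have positive coordinates. Embed them in $R^{m+m'}$ by $x\mapsto(x,0)$ and $x'\mapsto(0,x')$, and mix them with weights $t$ and $1-t$. An orthant with nonnegative corner can select its traces on the two parts separately. Therefore
$$w_{m+m'}\ge t^{1/2}w_m+(1-t)^{1/2}w_{m'}.$$
Maximizing over $t$ gives $w_{m+m'}^2\ge w_m^2+w_{m'}^2$. By superadditivity, $w_m^2/m$ converges to its supremum, which we call $\kappa^2$.

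4. For the upper bound we use the classical iteration of Lévy's inequality. Let $S_1,\dots,S_l$ be the partial sums of independent symmetric vectors, and let $\varphi$ be convex. Reflection after the first passage gives
$$\Pr\{\max_i\varphi(S_i)>t\}\le2\Pr\{\varphi(S_l)>t\}.$$
Applying this to each coordinate of $z$ in turn, we get, for $t>0$,
$$\Pr\{\max_zV_P(z)>t\}\le2^m\Pr\{V_P(\infty)>t\}\le2^me^{-t^2/2}.$$
Hence $\kappa^2\le2\log2$.

For the lower bound take $m=2$ and let $P$ be uniform on the points $(i,-i)$, $1\le i\le l$. (The extremal role of the antidiagonal in the plane is known from [19].) The orthants cut out all intervals of indices. Letting $l\to\infty$, we obtain
$$w_2\ge E\max_{0\le s\le t\le1}(\beta_t-\beta_s)=E\max_{0\le t\le1}|\beta_t|=(\pi/2)^{1/2},$$
where $\beta$ is a Wiener process and the first equality is Lévy's identity. Thus $\kappa^2\ge\pi/4$, and Theorem 4 is proved.

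Three questions are not settled here. We do not know whether the logarithm in (1.3) and (1.4) is needed. The classes of Theorem 2 are not classes of orthants, so the exponent in (7.1) may admit improvement for that particular problem. Finally, we have not determined the value of $\kappa$.
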